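\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Counting the Jumps of Synergistic Attitude Controllers\\ with Regular Ties on SO(3)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how often a synergistic attitude controller switches, and whether comparing fewer potential functions can make it switch more often. The usual Lyapunov argument allows $O((1+|\omega_0|^2)/\delta)$ jumps, where $\omega_0$ is the initial angular velocity and $\delta$ is the hysteresis gap. We study the noise-free closed loop, and call a tie for the minimum regular if the tied functions have different gradients. First, on compact sets of states where all ties are regular and tied functions are compared with each other, the jump rate is bounded independently of $\delta$, however many functions are tied. Second, we consider set-point control by a centrally synergistic family of warped modified trace functions, with regular ties away from the identity and with all functions compared. For small $\delta$ the total number of jumps is $O(1+|\omega_0|+\log(1/\delta))$, and this order is attained for isotropic weights and underdamped gains. Finally, we construct a warped family with a positive refined synergistic gap in which the omitted comparisons create a Fuller-type spiral: as $\delta\to0$, arbitrarily many jumps can occur in an arbitrarily short time.
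\end{abstract}

\section{Introduction}

No continuous feedback globally stabilizes the attitude of a rigid body \cite{BB}. Synergistic control avoids this obstruction by using a finite family of potential functions. It applies the proportional-derivative law of one of them, and jumps to the lowest one when the current function exceeds it by a hysteresis gap $\delta$ \cite{MT11,MT13}. Jumps make the torque discontinuous, so their number is a natural cost of the design.

Centrally synergistic families were obtained from a modified trace function by angular warping in two opposite directions \cite{MT11,BT}, and later hybrid designs give exponential convergence \cite{BAT,WT}. Tong and Cheng \cite{TC} use four or six directions to treat the weights for which two are not enough. They also introduce a \emph{refined} rule, which saves computation by comparing the current function with only part of the family. The standard way to count jumps is to note that a Lyapunov function drops by a multiple of $\delta$ at each one. In \cite{TC} this gives a bound of order $(1+|\omega_0|^2)/\delta$, and we know of no better one for these controllers. Switching bounds in supervisory control also diverge as the hysteresis vanishes \cite{HLM}.

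The two features of \cite{TC} make it unclear whether this divergence is real. With two functions, the switching torque pushes the state away from the surface on which they are tied, and a relay of this sign does not switch rapidly; compare \cite{JRA}. With more directions, three or more functions are tied along curves, and a body with inertia might spiral around such a curve with accumulating switches, as in Fuller's example \cite{Fuller}. The refined rule can also postpone a jump beyond the tie. Finiteness results for piecewise analytic and conewise linear vector fields \cite{Sussmann,CPS} and for billiards \cite{BFK} are similar in spirit, but they do not treat switching with hysteresis.

Our contributions are the following. First, when the tied functions have different gradients and are compared with each other, such spirals do not exist. The jump rate on compact sets is then bounded independently of $\delta$ (Theorem~\ref{thm:rate}). Second, for set-point control by warped trace functions with all functions compared, we extend this bound to high angular velocities and to the identity, where all gradients coincide. If the family is centrally synergistic and its other ties are regular, the total count is linear in $|\omega_0|$ and logarithmic in $1/\delta$ (Theorem~\ref{thm:count}). Both orders are attained for isotropic weights and underdamped gains (Theorem~\ref{thm:lower}). Finally, a refined rule with a positive gap can produce the spirals that the full comparison excludes (Theorem~\ref{thm:fuller}). One step of the proof uses a monotone energy in similarity variables, an idea we take from McGehee's blow-up of collisions \cite{McGehee} and Weiss's monotonicity formula \cite{Weiss}.

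Section~\ref{sec:pre} describes the closed loop and states the problem. Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} constructs the spiral, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Notation}

We write $x^\wedge y=x\times y$ and $\mathcal R_a(\theta,u)=\exp(\theta u^\wedge)$. The rotation angle of $X\in\SO$ is $r(X)\in[0,\pi]$. The gradient of a function $a$ on $\SO$ is represented by the vector $\rho_a(X)\in\R^3$ for which $\dot a=2\rho_a^\top\omega$ along $\dot X=X\omega^\wedge$. The extreme eigenvalues of a symmetric matrix $G$ are $\lambda^G_{\min}$ and $\lambda^G_{\max}$. For a finite set $S$ and $x\in\R^S$, let $\osc x=\max_px_p-\min_px_p$. This is a seminorm. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\delta$ or on the solution.

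We use the following form of Gabrielov's finiteness theorem.

\begin{lem}[\cite{Gabrielov}]\label{lem:gab}
Let $\phi(t,\zeta)$ be real analytic near $[a,b]\times Z$, where $Z$ is a compact subset of an analytic manifold. There is $N$ such that, for each $\zeta\in Z$, the function $\phi(\cdot,\zeta)$ either vanishes identically or has at most $N$ zeros in $[a,b]$.
\end{lem}

\subsection{Synergistic potential functions on SO(3)}

Let $V_q$, $q\in\Q$, be finitely many $C^2$ functions on $\SO$. We call the indices \emph{modes}. Given nonempty subsets $\Q_q\subseteq\Q$, the \emph{refined synergistic gap} of \cite{TC} is
\[
\pi_V(X,q)=V_q(X)-\min_{p\in\Q_q}V_p(X).
\]
The choice $\Q_q=\Q$ for all $q$ is called \emph{full comparison}, and gives the usual synergistic gap $\mu_V$. Suppose that each $V_q$ vanishes at $I$ and is positive elsewhere. The family is \emph{centrally synergistic with gap exceeding} $\bar\delta>0$ if $\mu_V(X,q)>\bar\delta$ whenever $X\ne I$ is a critical point of $V_q$. It has a \emph{positive refined gap} if the same holds for $\pi_V$ and some $\bar\delta>0$.

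Let $M$ be symmetric with $G=\tr(M)I-M$ positive definite, and let $\Psi(X)=\tr(M(I-X))$. For distinct unit vectors $u_q$, the \emph{warped family} is
\begin{equation}\label{eq:warp}
V_q(X)=\Psi\bigl(X\mathcal R_a(\theta(X),u_q)\bigr),\qquad
\theta(X)=2\arcsin\frac{k\Psi(X)}{2\lambda^G_{\max}},
\end{equation}
where $0<k<1/\sqrt{6-\max\{1,4\xi^2\}}$ and $\xi=\lambda^G_{\min}/\lambda^G_{\max}$.

\begin{lem}[{\cite[Lemmas 1--3]{BT}}]\label{lem:crit}
Each $V_q$ in \eqref{eq:warp} vanishes at $I$ and is positive elsewhere. A point $X\neq I$ is critical for $V_q$ if and only if $X\mathcal R_a(\theta(X),u_q)$ is a half-turn about an eigenvector of $M$.
\end{lem}

By the Rodrigues formula,
\begin{equation}\label{eq:split}
V_q=\Psi-w\ell_q,\qquad w=\sin\theta,\qquad
\ell_q=\tr(MXu_q^\wedge)+\tan(\theta/2)\tr\bigl(MX(u_q^\wedge)^2\bigr).
\end{equation}
These functions are real analytic, and $w>0$ except at $I$. In the coordinates $X=\exp(x^\wedge)$,
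\begin{equation}\label{eq:exp}
\Psi=\tfrac12x^\top Gx+O(|x|^4),\qquad
w=\frac{k\,x^\top Gx}{2\lambda^G_{\max}}+O(|x|^4),\qquad
\ell_q=-x^\top Gu_q+O(|x|^2).
\end{equation}

\subsection{The hybrid closed loop}

Let the reference satisfy $\dot R_d=R_d\omega_d^\wedge$, with fixed bounds on $|\omega_d|$ and $|\dot\omega_d|$. Let $X=RR_d^\top$ be the attitude error, $\omega$ the velocity error, and $J$ the positive definite inertia matrix. The controller of \cite{TC}, with gains $k_1,k_2>0$ and a common hysteresis gap $\delta>0$, gives
\begin{equation}\label{eq:loop}
\begin{aligned}
&\dot X=X(R_d\omega)^\wedge,\quad
J\dot\omega=\bigl(J(\omega+\omega_d)\bigr)\times\omega-k_1R_d^\top\rho_{V_q}(X)-k_2\omega
&&\text{if }\pi_V(X,q)\le\delta,\\
&q^+\in\operatorname{argmin}_{p\in\Q}V_p(X)
&&\text{if }\pi_V(X,q)\ge\delta.
\end{aligned}
\end{equation}
The mode is constant during flows, and only the mode changes at jumps. Solutions are understood as in \cite{GST} and are taken to be maximal. The velocity is bounded along each solution, and $\pi_V\le0$ after a jump. Hence consecutive jumps are separated by flow, jump times do not accumulate, and solutions exist for all $t\ge0$. \emph{Set-point control} is the case $R_d\equiv I$. Any constant reference reduces to it by a change of body frame.

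\subsection{Problem statement}

\begin{defn}
Two different modes $p,q$ are \emph{tied} at $X$ if $V_p(X)=V_q(X)=\min_{i\in\Q}V_i(X)$. The tie is \emph{regular} if $\rho_{V_p}(X)\ne\rho_{V_q}(X)$.
\end{defn}

The function $U=k_1V_q(X)+\omega^\top J\omega$ satisfies $\dot U=-2k_2|\omega|^2$ and drops by at least $k_1\delta$ at each jump. For nonnegative $V_q$, there are thus at most $U(0)/(k_1\delta)$ jumps. We want the true dependence of the number of jumps on $\delta$ and on $\omega_0=\omega(0)$ when ties are regular. We also want to know whether the subsets $\Q_q$ can affect it.

\section{Main Result}\label{sec:main}

\subsection{The jump rate at regular ties}

We first record what happens at a jump. Suppose that a jump from $q$ to $p$ follows an interval of flow, and that $p\in\Q_q$. Then $V_q-V_p\le\delta$ before the jump and $V_q-V_p\ge\delta$ at the jump. So at that moment $V_q-V_p$ equals $\delta$ and has nonnegative time derivative. The functions $-V_p(X(t))$ therefore obey the following rules.

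\begin{defn}
Let $S$ be a finite set and $\delta>0$. A \emph{race} on a compact interval consists of a piecewise constant mode $q(t)\in S$ with finitely many switches and a $C^1$ curve $g(t)\in\R^S$ that is $C^2$ between switches. At every switch from $q$ to $p$ we require
\begin{equation}\label{eq:race}
g_p=\max_{i\in S}g_i=g_q+\delta,\qquad \dot g_p\ge\dot g_q.
\end{equation}
\end{defn}

We may add a common function to all $g_p$, multiply $g$ and $\delta$ by a positive constant, or pass to a subinterval and delete the modes not used there. The result is again a race.

\begin{prop}\label{prop:race}
Let $S$ be finite, $\kappa>0$ and $m\in\{0,2\}$. There are $\varepsilon>0$ and $N$, depending only on $|S|$ and $\kappa$, such that every race with the following properties has at most $N$ switches.
\begin{enumerate}[1)]
\item We have $g=w\ell$ for a scalar function $w$ that is $C^1$, and $C^2$ between switches. If $m=0$, then $w\equiv1$. If $m=2$, the interval does not contain $0$, and
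\[
|w-t^2|\le\varepsilon t^2,\qquad|\dot w-2t|\le\varepsilon|t|,\qquad|\ddot w-2|\le\varepsilon.
\]
\item There are constant vectors $n_p\in\R^3$ with $|n_p|\le1/\kappa$ and $|n_p-n_{p'}|\ge\kappa$ for $p\ne p'$, and continuous functions $f_p$ with monotone differences $f_p-f_{p'}$, such that between switches
\begin{equation}\label{eq:model}
\osc\Bigl(\ddot\ell_p-t^m\bigl(f_p(t)+n_p^\top n_{q(t)}\bigr)\Bigr)_{p\in S}\le\varepsilon t^m.
\end{equation}
\end{enumerate}
\end{prop}

The case $m=0$ describes the motion near a regular tie. The case $m=2$ describes a warped family while the body passes close to the identity. The Gram matrix in \eqref{eq:model} appears because the same functions generate the torque and decide the switching.

\begin{thm}\label{thm:rate}
Let $V_q$, $q\in\Q$, be $C^2$ functions, let $\mathcal K\subseteq\SO$ be compact, and let $\Omega>0$. Assume that whenever $p$ and $q$ are tied at a point of $\mathcal K$, the tie is regular and $p\in\Q_q$. Then there is $C$ such that the following holds for every $\delta>0$. On any time interval of length $T$ during which $X\in\mathcal K$ and $|\omega|\le\Omega$, a solution of \eqref{eq:loop} makes at most $C(1+T)$ jumps.
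\end{thm}

\begin{rem}
The theorem covers tracking and non-central families. Any number of functions may be tied at one point, and their gradients need not be affinely independent. Hysteresis is still needed against measurement noise, which \eqref{eq:loop} does not model.
\end{rem}

\subsection{Application to warped trace functions}

In a warped family all modes are tied at $I$, and these ties are not regular. The next lemma treats the other ties.

\begin{lem}\label{lem:regular}
For the family \eqref{eq:warp}, all ties at $X\ne I$ are regular in each of the following cases.
\begin{enumerate}[1)]
\item $M=\lambda I$, and for each $q$ the vectors $u_p-u_q$, $p\in\Q_q$, span $\R^3$. In this case the family also has a positive refined gap.
\item For all $p\ne q$, the two largest singular values of $(u_p-u_q)^\wedge M$ are different, and either the directions are $\{u,-u\}$ or $k$ is sufficiently small.
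\end{enumerate}
\end{lem}

\begin{rem}
The lemma applies as follows to the five constructions of \cite{TC}. Item 1) covers the six-direction family for $M=\lambda I$. The condition in item 2) says that the quadratic form of $M^2$ is not isotropic on $(u_p-u_q)^\perp$. It therefore covers the square and hexagonal families for small $k$, and the two-direction family for a repeated smallest eigenvalue. When $M\ge0$ has distinct eigenvalues, it covers $\{u,-u\}$ for all but four unit vectors $u$.
\end{rem}

\begin{thm}\label{thm:count}
Consider set-point control with full comparison, for a family \eqref{eq:warp} whose ties at $X\ne I$ are regular. There are constants $c,C>0$ with the following properties.
\begin{enumerate}[1)]
\item For every $\delta>0$, the number of jumps of any solution in any time interval $[t_1,t_2]$ is at most
\[
C\Bigl(1+\int_{t_1}^{t_2}(1+|\omega|)\,dt\Bigr).
\]
\item Suppose also that the family is centrally synergistic with gap exceeding a fixed $\bar\delta$. For every $\delta\in(0,\bar\delta]$, every solution satisfies $U(t)\le Ce^{-ct}U(0)$, and its total number of jumps is at most
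\[
C\bigl(1+|\omega_0|+\log(\bar\delta/\delta)\bigr).
\]
\end{enumerate}
\end{thm}

Neither term in the last bound can be improved in general.

\begin{thm}\label{thm:lower}
In the setting of Theorem~\ref{thm:count}, item 2), let $M=\lambda I$, let the directions lie in no common affine plane, and let $k_2^2<4k_1\lambda\,\lambda^J_{\min}$. Let $\omega_0$ be an eigenvector of $J$ for $\lambda^J_{\max}$ with $|\omega_0|\ge1$. Then, for every $\delta\in(0,\bar\delta]$ and every initial attitude and mode, the total number of jumps is at least
\[
c\bigl(|\omega_0|+\log(\bar\delta/\delta)\bigr)-C.
\]
\end{thm}

\begin{rem}
The linear term counts the turns made while the body slows down. The logarithm counts its oscillations about the target until their amplitude falls to order $\delta^{1/3}$. Global exponential stability of synergistic designs is known \cite{BAT}; the point of the estimate on $U$ here is that its constants do not depend on $\delta$.
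\end{rem}

\subsection{The effect of omitted comparisons}

Theorem~\ref{thm:rate} shows that, where ties are regular, a bounded jump rate survives the omission of comparisons between modes that are never tied. A positive refined gap, which is the stability condition of \cite{TC}, is not enough for this.

\begin{thm}\label{thm:fuller}
Consider set-point control with $M=J=I$, any admissible $k$, and any $k_1,k_2>0$. There are eight warping directions, subsets $\Q_q$, and an attitude $X_0\ne I$ with the following properties.
\begin{enumerate}[1)]
\item The family \eqref{eq:warp} has a positive refined gap, and its ties at $X\ne I$ are regular.
\item For every integer $n\ge1$ and all sufficiently small $\delta$, some solution of \eqref{eq:loop} makes $n$ jumps within time $1/n$, while $|\omega|\le1/n$ and $r(X_0^\top X)\le1/n$.
\end{enumerate}
\end{thm}

\begin{rem}
Under full comparison the same family obeys Theorem~\ref{thm:count}, so the accumulation of jumps is caused by the refinement. The subsets in Theorem~\ref{thm:fuller} are not those proposed in \cite{TC}. For $M=\lambda I$, those subsets omit only the opposite direction. By \eqref{eq:eta} below, opposite directions in that family are tied only at $I$ and at half-turns, so Theorem~\ref{thm:rate} applies on compact sets avoiding these attitudes. We do not decide whether the global bounds of Theorem~\ref{thm:count} hold for the proper subsets used in \cite{TC}.
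\end{rem}

\section{Example: A Spiral Created by Refinement}\label{sec:ex}

We describe the planar motion behind Theorem~\ref{thm:fuller}. Let $d_0,d_1,d_2$ be the unit vectors at angles $0^\circ$, $110^\circ$, $230^\circ$, with indices read modulo $3$. Fix a small $\beta>0$ and put $t_j=-\beta^j$. Let $d(s)=d_j$ on $[t_j,t_{j+1})$, and define
\begin{equation}\label{eq:spiral}
y(t)=\int_t^0(s-t)\,d(s)\,ds,\qquad-1\le t\le0.
\end{equation}
Then $\ddot y=d_j$ on $(t_j,t_{j+1})$, and
\begin{equation}\label{eq:nodes}
\begin{aligned}
y(t_j)&=\tfrac12\beta^{2j}\bigl((1-2\beta)d_j+2\beta d_{j+1}+O(\beta^2)\bigr),\\
\dot y(t_j)&=-\beta^{j}\bigl((1-\beta)d_j+\beta d_{j+1}+O(\beta^2)\bigr).
\end{aligned}
\end{equation}
The direction of $y(t_j)$ depends only on $j$ modulo $3$. Let $d_j^*$ be the reflection of $d_j$ in the line spanned by $y(t_{j+1})$. As $\beta\to0$, the angles of $d_0^*,d_1^*,d_2^*$ tend to $220^\circ$, $350^\circ$, $130^\circ$. For small $\beta$ the six vectors are therefore distinct, and the following hold.
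\begin{enumerate}[(a)]
\item Among the six vectors, $d_j$ is the unique maximizer of $d^\top y(t_j)$.
\item The function $(d_j^*-d_j)^\top y(t)$ is negative on $[t_j,t_{j+1})$, and vanishes at $t_{j+1}$ with positive derivative.
\end{enumerate}
Property (a) follows from \eqref{eq:nodes}. For (b), put $a=d_j^*-d_j$. By construction $a^\top y(t_{j+1})=0$, so \eqref{eq:nodes} gives
\[
a^\top\dot y(t_{j+1})=\beta^{j+2}\bigl(a^\top d_{j+2}+O(\beta)\bigr).
\]
This is positive because $d_j$ and $d_{j+2}$ lie on opposite sides of the line spanned by $d_{j+1}$. Since $a^\top d_j<0$, the function $a^\top y$ is concave on $[t_j,t_{j+1}]$, and (b) follows.

Suppose now that the mode $d$ has potential $-d^\top y$, and that $d_j$ is compared only with $d_j^*$. With zero hysteresis, this comparison triggers a jump at $t_{j+1}$, and the jump selects $d_{j+1}$. The switches accumulate at $t=0$. Appendix~\ref{app:fuller} transfers any finite number of them to the rigid body with $\delta>0$.

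\section{Conclusion}\label{sec:con}

If ties are regular and tied functions are compared with each other, a noise-free synergistic controller has a jump rate on compact sets that stays bounded as the hysteresis vanishes. For set-point control by centrally synergistic warped trace functions, with full comparison and regular ties away from the identity, the total number of jumps is $O(1+|\omega_0|+\log(1/\delta))$. This order is attained for isotropic weights and underdamped gains. A refined rule can lose the bound on the rate even when its gap is positive. It remains open to characterize the subsets that preserve the bound, and to find the total count for time-varying references.

\appendix

\section{Proof of Proposition~\ref{prop:race}}

\paragraph{Reduction to constant data.}
It suffices to find $\varepsilon$ and $N$ for each fixed constant $f$ and fixed distinct vectors $n_p$. To see this, put $B=2\kappa^{-2}+2$. Halving $\varepsilon$ makes such a pair valid for all nearby data, and adding a constant to all $f_p$ changes nothing. By compactness, one pair $(\varepsilon_0,N)$ with $\varepsilon_0\le1$ then serves all subsets of $S$, all admissible $n_p$, and all constant $f$ with $\osc f\le|S|B$.

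Now let the differences $f_p-f_{p'}$ be monotone, and take $\varepsilon=\varepsilon_0/2$. Cut the interval into boundedly many pieces on which each difference either has modulus at least $B$, or stays in $[-B,B]$ and varies by at most $\varepsilon_0/(2|S|)$. For a pair of the first kind, $\ell_p-\ell_{p'}$ is convex or concave on the piece. It is negative at each switch from $p$ to $p'$ and nonnegative whenever $p$ is entered. Hence there are at most two switches from $p$ to $p'$. Cut at these switches too. On each remaining piece, the modes in use are connected by pairs of the second kind, so the constant case applies.

\paragraph{Set-up.}
Fix constant data and write $A_{pq}=f_p+n_p^\top n_q$. We treat $m=0$ first and then $m=2$, each by induction on $|S|$. The case $|S|=1$ is trivial. By the induction hypothesis there is $N_0$ such that, for small $\varepsilon$,
\begin{equation}\label{eq:all}
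\text{any $N_0$ consecutive switches enter every mode of $S$.}
\end{equation}
Call $q_0$ \emph{weak} if $A_{pq_0}\ge A_{q_0q_0}$ for all $p$. If $m=0$ and a weak mode exists, only Step 3 is needed. We take $\varepsilon\le1/4$, and the constants $c,C$ do not depend on $\varepsilon$.

\paragraph{Step 1: blocks.}
Fix $N_1\ge3N_0$. A \emph{block} is a closed interval between two switches that contains exactly $N_1$ switches. By \eqref{eq:all}, any two modes $p,p'$ are entered in the order $p,p',p$ within a block. So $\ell_p-\ell_{p'}$ is successively nonnegative, nonpositive and nonnegative, and both it and its derivative vanish somewhere in the block. If the block has length $T$ and $\tau$ is the maximum of $|t|$ on it, then \eqref{eq:model} gives
\begin{equation}\label{eq:block}
\osc\dot\ell\le CT\tau^m,\qquad\osc\ell\le CT^2\tau^m,\qquad\delta\le CT^2\tau^{2m}
\end{equation}
on the block, with $C$ independent of $N_1$.

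For $m=0$, the origin of time will be chosen in Step 2. Arrange the switches on one side of the origin into adjacent blocks $\tau_j\le|t|\le\tau_{j+1}$, $j\ge0$, leaving fewer than $N_1$ switches over. It suffices to bound the number of blocks. Applying \eqref{eq:block} to the first block and integrating \eqref{eq:model}, we obtain
\begin{equation}\label{eq:after}
\delta\le C\tau_1^{2m+2},\qquad
\osc\dot\ell\le C|t|^{m+1},\quad\osc\ell\le Ct^{m+2}\quad\text{for }|t|\ge\tau_1.
\end{equation}

\paragraph{Step 2: the blocks grow geometrically.}
We claim that
\begin{equation}\label{eq:grow}
\tau_{j+1}\ge(1+c)\tau_j\qquad(j\ge1).
\end{equation}

Let $m=0$, with no weak mode. Choose a probability vector $\alpha$ that minimizes $\sum_p\alpha_pf_p+\frac12|\bar n|^2$, where $\bar n=\sum_p\alpha_pn_p$. Optimality gives
\[
\beta_q:=f_q+n_q^\top\bar n-\sum_p\alpha_p(f_p+n_p^\top\bar n)\ge0,
\]
and direct calculation gives
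\[
A_{qq}-\sum_p\alpha_pA_{pq}=\beta_q+|n_q-\bar n|^2.
\]
If this vanished, then $A_{pq}-A_{qq}=\beta_p\ge0$ for all $p$, and $q$ would be weak. So it is positive for every $q$. For small $\varepsilon$, the function $\phi=\dot\ell_{q(t)}-\sum_p\alpha_p\dot\ell_p$ thus has derivative at least $c$ between switches. By \eqref{eq:race} it does not decrease at switches. Put the origin where $\phi$ changes sign or, if it does not, at the endpoint where $|\phi|$ is smallest. Then $c|t|\le|\phi|\le\osc\dot\ell$, and \eqref{eq:block} gives \eqref{eq:grow}.

Let $m=2$, and fix $t_0$ with $|t_0|\ge\tau_1$. We have $\ddot g=w\ddot\ell+2\dot w\dot\ell+\ddot w\ell$. By \eqref{eq:after}, for $0<\gamma\le1$ and $|t_0|\le|t|\le(1+\gamma)|t_0|$,
\[
\osc\Bigl(t_0^{-4}\ddot g_p-A_{pq(t)}-4t_0^{-3}\dot\ell_p(t_0)-2t_0^{-4}\ell_p(t_0)\Bigr)_{p}\le C(\varepsilon+\gamma).
\]
For small $\gamma$ and $\varepsilon$, the case $m=0$ bounds the number of switches in this range by some $N'$ independent of $N_1$. Choosing $N_1>N'$ gives \eqref{eq:grow}.

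In both cases, after discarding $O(\log(1/\varepsilon))$ blocks we may assume that
\begin{equation}\label{eq:far}
|t|\ge\tau_1/\varepsilon.
\end{equation}

\paragraph{Step 3: a weak mode is not re-entered.}
Let $q_0$ be weak. For $p\ne q_0$,
\[
A_{pp}-A_{q_0p}=A_{pq_0}-A_{q_0q_0}+|n_p-n_{q_0}|^2>0.
\]
Suppose that $q_0$ is left at time $s_1$ and next entered at time $t$. Let $s_1<\dots<s_n<t$ be the switches from $s_1$ until then, so that $n\le N_0$. Put $H=\ell_{q(\cdot)}-\ell_{q_0}$. For small $\varepsilon$ we have $\ddot H(s)\ge cs^m$ between these switches. By \eqref{eq:race}, at each $s_i$ the function $H$ jumps by $\delta/w$, and $\dot H$ jumps by at least $-\delta\dot w/w^2$. Hence
\begin{equation}\label{eq:H}
H(t^-)\ge\sum_{i=1}^n\frac{\delta}{w(s_i)}\Bigl(1-\frac{\dot w(s_i)}{w(s_i)}(t-s_i)\Bigr)+c\int_{s_1}^t(t-s)s^m\,ds.
\end{equation}
The right side is positive if $m=0$ or $t<0$, because then $\dot w\le0$.

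Let $m=2$ and $t>0$, so that $\dot w(s_i)/w(s_i)\le3/s_i$. If $t\le4s_1/3$, every summand is nonnegative. If $t>4s_1/3$, the last term is at least $ct^4$. By \eqref{eq:after} and \eqref{eq:far}, the sum is then at least $-C\delta t/s_1^3\ge-C\varepsilon t^4$.

Thus $H(t^-)>0$ for small $\varepsilon$, whereas entering $q_0$ requires $H(t^-)<0$. By \eqref{eq:all}, fewer than $2N_0$ switches remain. This finishes the proof when a weak mode exists.

\paragraph{Step 4: without a weak mode, every block dissipates energy.}
This step uses only \eqref{eq:model}, \eqref{eq:after}--\eqref{eq:far}, and two facts about the switches. Every mode takes part in a switch in each block, and both modes of a switch are within $\delta/w$ of $\max_p\ell_p$. All of this is invariant under $t\mapsto-t$, so assume $t>0$.

Let $y$ solve $\ddot y=t^mn_{q(t)}$ with $y=\dot y=0$ at $\tau_1$. Put $b=(m+1)(m+2)$ and $z=by/t^{m+2}$, and let primes denote derivatives in $s=\log t$. Then
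\begin{equation}\label{eq:sim}
z''+(2m+3)z'+bz=bn_q,
\end{equation}
and $z,z',z''$ are bounded. Integrating \eqref{eq:model} twice from $\tau_1$ gives
\[
\osc\bigl(bt^{-m-2}\ell_p-f_p-n_p^\top z\bigr)_p\le C(\varepsilon+\tau_1/t).
\]
By \eqref{eq:after} and \eqref{eq:far}, both modes of every remaining switch therefore maximize $f_p+n_p^\top z$ up to an error $C\varepsilon$. Consider the bounded function
\[
E=\frac{|z'|^2}{2b}+\frac{|z|^2}{2}-f_q-n_q^\top z.
\]
It changes by at most $C\varepsilon$ at a switch, and $E'=-(2m+3)|z'|^2/b$ between switches.

By \eqref{eq:grow}, each block has length at least some $c_1>0$ in the variable $s$. Suppose that $|z'|\le\gamma$ throughout a block. Every subinterval of length $c_1$ contains an interval of length $c_1/(N_1+1)$ with a constant mode $q$. Integrating \eqref{eq:sim} there gives $|z-n_q|\le C\gamma$. So $z$ stays within $C\gamma$ of the finite set $\{n_q\}$ on the whole block. For small $\gamma$, continuity keeps it near a single point $n_{q_0}$. Since every mode takes part in a switch, we get
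\[
\osc(A_{pq_0})_p\le C(\varepsilon+\gamma).
\]
But no column of $A$ is constant, because no mode is weak. Hence there is a fixed $\gamma>0$ such that, for all small $\varepsilon$, we have $|z'|>\gamma$ somewhere in every block.

Since $z''$ is bounded, $\int|z'|^2ds\ge c$ over each block. For small $\varepsilon$, each block therefore lowers $E$ by at least $c-CN_1\varepsilon\ge c/2$. As $E$ is bounded, so is the number of blocks. \qed

\section{Proof of Theorem~\ref{thm:rate}}

The state $\zeta=(X,\omega,R_d,\omega_d)$ lies in a compact set and moves with bounded speed. Put $g_p=-V_p(X)$. Then $\dot g_p=-2\rho_{V_p}^\top R_d\omega$, and in mode $q$,
\[
\ddot g_p=f_p(\zeta)+n_p(\zeta)^\top n_q(\zeta),\qquad
n_p=\sqrt{2k_1}\,J^{-1/2}R_d^\top\rho_{V_p},
\]
where $f_p$ is continuous and does not depend on $q$.

Fix $\zeta_0$ in the compact set, and let $S$ be the set of modes that are minimal there. The vectors $n_p(\zeta_0)$, $p\in S$, are distinct. On a small neighborhood of $\zeta_0$, only modes in $S$ can be minimal, and \eqref{eq:model} holds with $m=0$ and the constant data $f_p(\zeta_0)$, $n_p(\zeta_0)$. While a solution stays in this neighborhood, every jump after the first goes from some $q\in S$ to some $p\in S\setminus\{q\}\subseteq\Q_q$. These jumps form a race, so Proposition~\ref{prop:race} bounds their number independently of $\delta$.

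Take a finite cover by such neighborhoods. By the Lebesgue number lemma and the speed bound, there is $T_0>0$ such that every piece of solution of duration at most $T_0$ lies in one of them. \qed

\section{Proof of Lemma~\ref{lem:regular}}

1) Let $(\eta,\epsilon)$ be a unit quaternion of $X$. Then
\begin{equation}\label{eq:eta}
V_q=4\lambda(1-\eta_q^2),\qquad
\eta_q=\eta\cos\tfrac\theta2-u_q^\top\epsilon\,\sin\tfrac\theta2,\qquad
\sin\tfrac\theta2=k|\epsilon|^2.
\end{equation}
By Lemma~\ref{lem:crit}, the critical points of $V_q$ other than $I$ form the compact set $\{\eta_q=0\}$. If also $\eta_p=0$ for all $p\in\Q_q$, the spanning assumption gives $\epsilon=0$. Then $\eta_q=\pm1$, a contradiction. So the refined gap is positive, and $\eta_q\ne0$ whenever $q$ is minimal.

At a tie $X\ne I$, exactly one factor of $V_q-V_p=4\lambda(\eta_p-\eta_q)(\eta_p+\eta_q)$ therefore vanishes. We show that its differential is nonzero. The first factor is a nonvanishing multiple of $(u_p-u_q)^\top\epsilon$, which has $0$ as a regular value on the unit sphere. For the second, write $(\eta,\epsilon)=(\cos\chi,\hat\epsilon\sin\chi)$ with $0<\chi<\pi$. Then $\eta_p+\eta_q$ is a positive multiple of
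\[
2\cot\chi\cot\tfrac\theta2-(u_p+u_q)^\top\hat\epsilon.
\]
This has negative derivative in $\chi$, because $d\theta/d\chi$ has the sign of $\cot\chi$.

2) By \eqref{eq:split}, it suffices that $0$ be a regular value of $\ell_p-\ell_q$. Put $B=(u_p-u_q)^\wedge M$, with singular values $s_1>s_2\ge0$ and $0$. At a critical point of $X\mapsto\tr(BX)$, the matrix $BX$ is symmetric, so its trace is $\pm s_1\pm s_2\ne0$. Thus $0$ is a regular value of $\tr(BX)$. The difference $\ell_p-\ell_q-\tr(BX)$ is zero if $u_p=-u_q$, and in general it is $O(k)$ in the $C^1$ norm. The claim follows by compactness. \qed

\section{Proof of Theorem~\ref{thm:count}}

Put $g_p=w\ell_p$ as in \eqref{eq:split}. Under full comparison, the jumps after the first in any interval form a race for $g$. By \eqref{eq:exp}, the derivatives of $g_p$ of order $j\le3$ are $O(r^{3-j})$. Moreover, there is $c>0$ such that for $X\ne I$ and $p\ne p'$,
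\begin{equation}\label{eq:sep}
\ell_p,\ell_{p'}\ge\max_i\ell_i-cr\quad\Longrightarrow\quad|\rho_{g_p}-\rho_{g_{p'}}|\ge cr^2.
\end{equation}
Near $I$ this holds because the cubic form $(x^\top Gx)\,x^\top G(u_p-u_{p'})$ has no critical point other than $0$. Away from $I$ it follows from regularity of the ties and compactness.

\paragraph{Step 1: windows.}
Given a starting time, let $h=1/\max\{1,|\omega|\}$ at that time. Divide time by $h$ and put $v=h\omega$. In Steps 1--3, dots refer to the new time. Then
\begin{equation}\label{eq:scaled}
\dot X=Xv^\wedge,\qquad J\dot v=(Jv)\times v-hk_2v-h^2k_1\rho_\Psi+h^2k_1\rho_{g_q}.
\end{equation}
A \emph{window} is an interval of a small fixed length $T_0$ in the new time, beginning at the starting time. On it $|v|\le2$, and $|v|\ge1/2$ if $h<1$. Each window therefore contributes at least $T_0/2$ to the integral in item 1). It suffices to bound the number of jumps in a window uniformly in $h$, $\delta$ and the solution.

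Let $L$ be the Lie derivative along \eqref{eq:scaled} with its last term deleted, and write $\zeta=(X,v)$. For any smooth function $a(X)$,
\begin{equation}\label{eq:second}
\ddot a=L^2a(\zeta)+2h^2k_1\rho_a^\top J^{-1}\rho_{g_q}.
\end{equation}
A \emph{reference solution} $\bar\zeta=(\bar X,\bar v)$ solves the equation without that term and agrees with $\zeta$ at a chosen time, which we call $0$. For small $T_0$, Gronwall's inequality gives $|\bar v|\le3$ for $|t|\le T_0$. It also shows that $r+|v|$ stays below twice its value at time $0$ along both solutions, and that
\begin{equation}\label{eq:gron}
|v-\bar v|\le Ch^2\hat r^2|t|,\qquad|X-\bar X|\le Ch^2\hat r^2t^2,
\end{equation}
where $\hat r$ is the maximum of $r(X)$ between $0$ and $t$.

Reference solutions are analytic in $t$, the initial state and $h\in[0,1]$. Let $D(t)$ be $L^2(g_p-g_{p'})$ or $L^2(\ell_p-\ell_{p'})$ evaluated at $\bar\zeta(t)$. Apply Lemma~\ref{lem:gab} to $\dot D$ and to $t\dot D-2D$. It follows that $D$ and $D/t^2$ have uniformly boundedly many intervals of monotonicity. We cut at their endpoints whenever we use Proposition~\ref{prop:race}.

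\paragraph{Step 2: intervals on which $X$ moves little compared with $r$.}
Consider an interval $[0,T]$ in a window. Put $r_0=r(X(0))$ and $\sigma=r_0+|v(0)|$, and assume
\begin{equation}\label{eq:short}
r_0>0,\qquad T\sigma\le\vartheta r_0,
\end{equation}
where $\vartheta$ is a small constant. We claim that it contains boundedly many jumps.

Both $X$ and $\bar X$ stay within distance $2\vartheta r_0$ of $X(0)$. Let $S$ be the set of modes entered in the interval. Each of them maximizes $\ell_p(X(0))$ up to $C\vartheta r_0$. By \eqref{eq:sep}, the vectors
\[
n_p=\sqrt{2k_1}\,J^{-1/2}\rho_{g_p}(X(0))/r_0^2,\qquad p\in S,
\]
are uniformly bounded and uniformly separated. For $a=g_p$, the last term of \eqref{eq:second} is $h^2r_0^4(n_p^\top n_q+O(\vartheta))$.

The function $L^2g_p$ is the sum of the Hessian of $g_p$ evaluated on $(v,v)$ and
\[
2\rho_{g_p}^\top J^{-1}\bigl((Jv)\times v-hk_2v-h^2k_1\rho_\Psi\bigr).
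\]
On the region in question, its derivative in $v$ is $O(r_0\sigma)$ and its derivative in $X$ is $O(\sigma^2)$. By \eqref{eq:gron} and \eqref{eq:short},
\[
|L^2g_p(\zeta)-L^2g_p(\bar\zeta)|\le Ch^2r_0^2(r_0\sigma T+\sigma^2T^2)\le C\vartheta h^2r_0^4.
\]
For small $\vartheta$, Proposition~\ref{prop:race} applies to $g/(h^2r_0^4)$ with $m=0$ and $f_p=L^2g_p(\bar\zeta)/(h^2r_0^4)$. This proves the claim.

\paragraph{Step 3: passages near the identity.}
Take a whole window, and put time $0$ at a point of it where $r$ is smallest. Define $r_0$ and $\sigma$ at this time as before. If $\sigma=0$, the solution rests at $I$ and does not jump. Otherwise, the part $|t|\le r_0/(T_0\sigma)$ is a single point or is covered by boundedly many intervals of the kind treated in Step 2. Indeed, $r\ge r_0$ and $r+|v|\le2\sigma$ on the window.

It remains to treat each side of the set $r_0/(T_0\sigma)<|t|\le T_0$, if it is nonempty. There $r_0<T_0\sigma|t|$, and $e=v(0)/\sigma$ satisfies $1/2\le|e|\le1$. In the coordinates $X=\exp(x^\wedge)$,
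\[
x=\sigma t\,(e+O(T_0)),\qquad\dot x=\sigma(e+O(T_0)),\qquad\ddot x=O(\sigma).
\]
Put $\gamma=k\,e^\top Ge/(2\lambda^G_{\max})$, which is bounded above and away from zero. By \eqref{eq:exp}, the function $w/(\gamma\sigma^2)$ satisfies condition 1) of Proposition~\ref{prop:race} with $m=2$ and $\varepsilon=O(T_0)$.

Let $S$ be the set of modes entered on the chosen side. We have $\ell_q=-\sigma t(e^\top Gu_q+O(T_0))$, and each $q\in S$ maximizes $\ell_q$ at some time. So the numbers $e^\top Gu_q$, $q\in S$, agree up to $O(T_0)$. Consequently,
\[
\rho_{\ell_p}=-\tfrac12Gu_p+O(T_0),\qquad
\rho_{g_q}=w\rho_{\ell_q}+\ell_q\rho_w=\sigma^2t^2\bigl(-\tfrac\gamma2Gu_q+a_0+O(T_0)\bigr),
\]
where the bounded vector $a_0$ depends on neither $t$ nor $q\in S$. In \eqref{eq:gron} we have $\hat r\le3\sigma|t|$, so $L^2\ell_p(\zeta)-L^2\ell_p(\bar\zeta)=O(h^2\sigma^2|t|^3)$. Equation \eqref{eq:second} becomes
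\[
\ddot\ell_p=L^2\ell_p(\bar\zeta)+h^2\sigma^2t^2\bigl(b_p+n_p^\top n_q+O(T_0)\bigr),\qquad
n_p=\sqrt{k_1\gamma/2}\,J^{-1/2}Gu_p,
\]
with constants $b_p$. The vectors $n_p$ are bounded and separated independently of $T_0$. For small $T_0$, Proposition~\ref{prop:race} with $m=2$ therefore applies to $\ell/(h^2\sigma^2)$, with $f_p=b_p+L^2\ell_p(\bar\zeta)/(h^2\sigma^2t^2)$. This proves item 1).

\paragraph{Step 4: the total count.}
Return to the original time, and let $\delta\le\bar\delta$. By Lemma~\ref{lem:crit} and \eqref{eq:exp}, we have $cr^2\le V_q\le Cr^2$ and $|\rho_{V_q}|\le Cr$. On the set $\{\mu_V\le\bar\delta\}$ we also have $|\rho_{V_q}|\ge cr$, by \eqref{eq:exp} near $I$ and by synergy and compactness elsewhere.

Put $W=\dot V_q=2\rho_{V_q}^\top\omega$. Then $|W|\le CU$, and along flows
\[
\dot W\le C|\omega|^2+C|\rho_{V_q}||\omega|-2k_1\rho_{V_q}^\top J^{-1}\rho_{V_q}\le C|\omega|^2-cr^2.
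\]
For a small fixed $\gamma_0>0$, the function $U+\gamma_0W$ is therefore comparable to $U$ and decays exponentially along flows. By \eqref{eq:race}, neither $U$ nor $W$ increases at a jump that follows a flow. An initial jump only lowers $U$. Hence $U(t)\le Ce^{-ct}U(0)$, and $\int_0^\infty|\omega|\,dt\le C(1+|\omega_0|)$.

A jump requires $\delta\le\mu_V\le Cr^3\le CU^{3/2}$. So no jump occurs after time
\[
C\bigl(1+\log(1+|\omega_0|)+\log(\bar\delta/\delta)\bigr).
\]
Item 2) now follows from item 1). \qed

\section{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the two lower bounds $c|\omega_0|-C$ and $c\log(\bar\delta/\delta)-C$ separately.

\paragraph{The linear term.}
Put $\Omega=|\omega_0|$. We have $|\omega|\le C\Omega$, and the torque is $O(\Omega)$. The forms $\omega^\top J\omega$ and $\omega^\top J(\lambda^J_{\max}I-J)\omega$ are first integrals of the torque-free body, so their derivatives are $O(\Omega^2)$. The second vanishes initially. For $t\le T_1\le1$, the vector $\omega/\Omega$ thus stays within $C\sqrt{T_1}$ of the set of unit eigenvectors for $\lambda^J_{\max}$.

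Choose $T_1$ small and let $\Omega$ be large. By continuous dependence in \eqref{eq:scaled} with $h=1/\Omega$, the motion on any subinterval of $[0,T_1]$ of length $2\pi/\Omega$ is close to one full uniform rotation. A continuous quaternion lift therefore ends close to the negative of its initial value. The function $\eta_q$ in \eqref{eq:eta} is odd in the quaternion. Its zeros are critical points of $V_q$, so $|\eta_q|\ge c$ on $\{\mu_V\le\bar\delta\}$. Without a jump, $\eta_q$ would have to change sign while staying away from zero. Hence every such subinterval contains a jump, which gives $c\Omega-C$ jumps.

\paragraph{The logarithmic term.}
Put $a=r(X)+|\omega|$. We claim that there are $a_0\in(0,1)$, $C_0$ and $T$ such that a jump occurs in $[t,t+T]$ whenever $C_0\delta^{1/3}\le a(t)\le a_0$.

Otherwise there are flow intervals in a fixed mode $q$ whose lengths tend to infinity and whose initial values satisfy $a\to0$ and $\delta/a^3\to0$. Divide the coordinates $(x,\omega)$ by the initial value of $a$. A subsequence converges locally uniformly to a nonzero solution of
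\[
J\ddot x+k_2\dot x+k_1\lambda x=0.
\]
By \eqref{eq:split} and \eqref{eq:exp}, the inequalities $V_q-V_p\le\delta$ become $(u_q-u_p)^\top x(t)\le0$ for all $p$ and all $t\ge0$.

The gain condition makes every characteristic root nonreal. A nonzero real combination of damped sinusoids with nonzero frequencies takes both signs. Indeed, dividing by its slowest exponential leaves a nonzero almost periodic function of mean zero, plus a term that tends to zero. Hence $(u_q-u_p)^\top x\equiv0$ for all $p$. These vectors span $\R^3$, so $x\equiv0$. This contradiction proves the claim.

We have $a(0)\ge1$, and $a\to0$ by Theorem~\ref{thm:count}. Also $|\dot a|\le Ca$ when $a\le1$. After the last time at which $a=a_0$, the solution therefore satisfies $C_0\delta^{1/3}\le a\le a_0$ for a time of at least $c\log(\bar\delta/\delta)-C$. The claim gives the bound. \qed

\section{Proof of Theorem~\ref{thm:fuller}}\label{app:fuller}

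Let $e_3$ be the third coordinate vector, and place the six vectors $d_j,d_j^*$ of Section~\ref{sec:ex} in the plane $e_3^\perp$. Define the modes $j$ and $j^*$, for $j=0,1,2$, by
\[
u_j=(d_j+e_3)/\sqrt2,\qquad u_{j^*}=(d_j^*+e_3)/\sqrt2.
\]
Add two unit vectors $u_a,u_b$ with negative third components such that $u_j,u_{j^*},u_a,u_b$ are affinely independent for each $j$. A generic pair will do. Set $\Q_j=\{j^*,a,b\}$, and set $\Q_q=\Q$ for the other five modes. Item 1) follows from Lemma~\ref{lem:regular}.

Let $X_0=\mathcal R_a(-\chi,e_3)$ with a small fixed $\chi>0$. Conjugation by rotations about $e_3$ fixes $X_0$ and preserves $\Psi$. So the first six functions are equal at $X_0$, and by \eqref{eq:exp} they are strictly below $V_a$ and $V_b$ there. Write $d_q$ for the planar vector of any of these six modes. The same symmetry gives
\[
\rho_{V_q}(X_0)=\rho_0-\alpha Pd_q,
\]
where $\rho_0$ is parallel to $e_3$, $P$ is a rotation about $e_3$, and $\alpha\ge0$. Regularity of the ties gives $\alpha>0$.

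Put $\nu=\delta^{1/3}$. Write $X=X_0\exp(\nu^2\hat x^\wedge)$ and $\omega=\nu\hat\omega$, and divide time by $\nu$. As $\nu\to0$, the equations in mode $q$ converge, in $C^1$ on compact sets, to
\[
\dot{\hat x}=\hat\omega,\qquad\dot{\hat\omega}=-k_1\rho_0+k_1\alpha Pd_q.
\]
Let $y$ be the projection of $P^\top\hat x/(k_1\alpha)$ onto $e_3^\perp$. In the limit, $\ddot y=d_q$. Moreover, $\delta/\nu^2\to0$ and
\[
(V_q-V_p)/\nu^2\longrightarrow2k_1\alpha^2(d_p-d_q)^\top y
\]
in $C^1$ on compact sets. Near $X_0$, the modes $a,b$ neither trigger a jump from one of the six modes nor are selected.

Start in mode $0$, with $(y,\dot y)$ equal to the values of \eqref{eq:spiral} at $t=-1$. By property (b) in Section~\ref{sec:ex}, each phase of the limit motion starts strictly inside its flow set and ends with a transversal crossing. By property (a), the next mode is the unique minimizer. Continuous dependence, applied $n$ times, shows that the first $n$ jumps persist for all small $\nu$. In the original variables they occur within time $O(\nu)$, with $|\omega|=O(\nu)$ and $r(X_0^\top X)=O(\nu^2)$. This proves item 2). \qed

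\begin{thebibliography}{99}

\bibitem{BB} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems Control Lett.}, vol. 39, 2000.

\bibitem{MT11} C. G. Mayhew and A. R. Teel, ``Synergistic potential functions for hybrid control of rigid-body attitude,'' in \emph{Proc. American Control Conference}, 2011.

\bibitem{MT13} C. G. Mayhew and A. R. Teel, ``Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3),'' \emph{IEEE Trans. Automat. Control}, vol. 58, 2013.

\bibitem{BT} S. Berkane and A. Tayebi, ``Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017. arXiv:1502.07386.

\bibitem{BAT} S. Berkane, A. Abdessameud, and A. Tayebi, ``Hybrid global exponential stabilization on SO(3),'' \emph{Automatica}, vol. 81, 2017.

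\bibitem{WT} M. Wang and A. Tayebi, ``Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3),'' \emph{IEEE Trans. Automat. Control}, vol. 67, 2022. arXiv:2012.12470.

\bibitem{TC} X. Tong and S. S. Cheng, ``Synergistic potential functions from single modified trace function on SO(3),'' arXiv:2303.15733, 2023.

\bibitem{HLM} J. P. Hespanha, D. Liberzon, and A. S. Morse, ``Hysteresis-based switching algorithms for supervisory control of uncertain systems,'' \emph{Automatica}, vol. 39, 2003.

\bibitem{JRA} K. H. Johansson, A. Rantzer, and K. J. {\AA}str\"om, ``Fast switches in relay feedback systems,'' \emph{Automatica}, vol. 35, 1999.

\bibitem{Fuller} A. T. Fuller, ``Relay control systems optimized for various performance criteria,'' in \emph{Proc. First IFAC World Congress}, Moscow, 1960.

\bibitem{Sussmann} H. J. Sussmann, ``Bounds on the number of switchings for trajectories of piecewise analytic vector fields,'' \emph{J. Differential Equations}, vol. 43, 1982.

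\bibitem{CPS} M. K. Camlibel, J.-S. Pang, and J. Shen, ``Conewise linear systems: non-Zenoness and observability,'' \emph{SIAM J. Control Optim.}, vol. 45, 2006.

\bibitem{BFK} D. Burago, S. Ferleger, and A. Kononenko, ``Uniform estimates on the number of collisions in semi-dispersing billiards,'' \emph{Ann. of Math.}, vol. 147, 1998.

\bibitem{McGehee} R. McGehee, ``Triple collision in the collinear three-body problem,'' \emph{Invent. Math.}, vol. 27, 1974.

\bibitem{Weiss} G. S. Weiss, ``A homogeneity improvement approach to the obstacle problem,'' \emph{Invent. Math.}, vol. 138, 1999.

\bibitem{Gabrielov} A. M. Gabrielov, ``Projections of semi-analytic sets,'' \emph{Funct. Anal. Appl.}, vol. 2, 1968.

\bibitem{GST} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\end{thebibliography}

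\end{document}
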